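# A Short Proof of the Global Convergence of the Method of Shortest Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai and Yuan proved global convergence of the Fletcher-Reeves and Polak-Ribière-Polyak versions of the method of shortest residuals (SR), for functions that are bounded below and have a Lipschitz gradient. Their result holds under the Wolfe conditions with bounded stepsizes, and under the strong Wolfe conditions, where the second version also needs a bounded level set. We give a short, self-contained proof based on two elementary relations for the angle between consecutive search directions. A telescoping sum replaces the Gilbert-Nocedal argument on blocks of iterations. For the Polak-Ribière-Polyak version the proof gives more. Under the Wolfe conditions with bounded stepsizes, $\sum\|g_k\|^2<\infty$. Under the strong Wolfe conditions, boundedness of the level set can be weakened to $\liminf\|x_k\|/k=0$, and an example shows that it cannot be weakened to $\|x_k\|=O(k)$.

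**Mathematics Subject Classification:** 65K05, 90C30.

## 1. Introduction

Conjugate gradient methods for the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

generate iterates

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

where the stepsize $\alpha_k>0$ comes from a line search, and $d_k$ is built from $g_k=\nabla f(x_k)$ and the previous direction. The method of shortest residuals (SR) goes back to Hestenes [5] and is related to the conjugate subgradient methods of Wolfe [12] and Lemaréchal [7]. Pytlak [8] extended it to a family with a parameter $\beta_k$. In the formulation of Dai and Yuan [1], $d_1=-g_1$ and

$$d_k=-(1-\lambda_k)g_k+\lambda_k\beta_kd_{k-1},\qquad \lambda_k=\frac{\|g_k\|^2+\beta_kg_k^Td_{k-1}}{\|g_k+\beta_kd_{k-1}\|^2}, \tag{1.3}$$

with $\|\cdot\|$ the Euclidean norm. Thus $d_k$ is the shortest vector on the line through $-g_k$ and $\beta_kd_{k-1}$. The Fletcher-Reeves version (FRSR) takes

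$$\beta_k=1, \tag{1.4}$$

and the Polak-Ribière-Polyak version (PRPSR) takes

$$\beta_k=\frac{\|g_k\|^2}{|g_k^T(g_k-g_{k-1})|}. \tag{1.5}$$

Let $0<\delta<\sigma<1$. The Wolfe conditions on the stepsize are

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k, \tag{1.6}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.7}$$

and the strong Wolfe conditions consist of (1.6) and

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{1.8}$$

For $f$ bounded below with a Lipschitz gradient, the main result of [1] is that

$$\liminf_{k\to\infty}\|g_k\|=0 \tag{1.9}$$

in each of the following cases:

- FRSR with exact line searches, with the strong Wolfe conditions, or with the Wolfe conditions and bounded stepsizes [1, Theorem 3.6];
- PRPSR with the Wolfe conditions and bounded stepsizes [1, Theorem 3.8];
- PRPSR with the strong Wolfe conditions and a bounded level set [1, Theorem 3.10].

The last case is the hard one. Its proof in [1] first bounds $\beta_k\|d_{k-1}\|$ by a separate contradiction argument, and then shows that the changes in $d_k/\|d_k\|$ are square summable. Square summability controls the directions only over blocks of iterations of fixed length. The proof therefore appeals to Gilbert and Nocedal [3, Theorem 4.3] to count the long steps in each block, and ends with a product estimate over the blocks. Hager and Zhang [4], analysing their own method, replaced the count by the arithmetic-geometric mean inequality but kept the blocks. The count also appears in recent work on related methods [6]. The SR method is studied further in [9, 10], which we have not been able to consult; our comparison is with the arguments of [1, 3, 4].

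We prove all three cases from one lemma of plane geometry. The new observation in the hard case is that, if (1.9) fails, then (1.6) makes $\|d_k\|$ *summable*, and not just square summable. The total turning of the directions is then finite, so all late steps lie in one acute cone and the iterates must escape to infinity. No blocks, no distinction between long and short steps, and no upper bound on $\|g_k\|$ or $\beta_k\|d_{k-1}\|$ are needed.

Several ingredients are borrowed. The bound (3.2) is the classical one of Zoutendijk [13] and Wolfe [11]. The relations (2.2), (2.3), (3.3) and the lower bound on the parameter (1.5) occur in [1]. The idea of playing slowly turning directions against bounded iterates is due to [3], and our use of the arithmetic-geometric mean inequality follows [4]. Everything that we use is proved below.

Section 2 states the algorithm and the geometric lemma. Section 3 proves the convergence theorems. Section 4, which the proofs do not depend on, uses a trajectory of Diao [2] to show that two of the hypotheses cannot be omitted.

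## 2. Algorithm

We allow arbitrary restarts.

**Algorithm 2.1** *Choose $x_1$ and one of the formulas (1.4), (1.5). Set $k=1$.*

*Step 1. If $g_k=0$, stop.*

*Step 2. Either restart by setting $d_k=-g_k$, or compute $d_k$ from (1.3). A restart is compulsory if $k=1$, if $g_k$ and $d_{k-1}$ are linearly dependent, or if $\beta_k$ is undefined.*

*Step 3. Find $\alpha_k>0$ by a line search and compute $x_{k+1}$ from (1.2). Increase $k$ by one and return to Step 1.*

This includes the algorithm of [1], with the restart rules (2.6)-(2.8) of that paper, for all values of its safeguard parameters. From now on we assume that $g_k\ne0$ for all $k$, since otherwise the algorithm ends at a stationary point.

Suppose that iteration $k$ is not a restart. The line through $-g_k$ and $\beta_kd_{k-1}$ misses the origin, so $d_k\neq0$. By (1.3), $d_k$ lies on this line and is perpendicular to it. Hence

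$$z^Td_k=\|d_k\|^2\quad\text{for every point } z \text{ of the line}. \tag{2.1}$$

The choice $z=-g_k$ gives

$$g_k^Td_k=-\|d_k\|^2, \tag{2.2}$$

and this is also true at a restart. Let $\theta_k\in[0,\pi]$ be the angle between $d_{k-1}$ and $d_k$.

**Lemma 2.2** *If iteration $k$ is not a restart, then $\theta_k<\pi/2$ and*

$$\|d_k\|=\beta_k\|d_{k-1}\|\cos\theta_k, \tag{2.3}$$

$$\|g_k\|\sin\theta_k\le\|d_k\|+\frac{|g_k^Td_{k-1}|}{\|d_{k-1}\|}. \tag{2.4}$$

**Proof** Taking $z=\beta_kd_{k-1}$ in (2.1) gives (2.3). Since $\beta_k>0$, it follows that $\theta_k<\pi/2$.

The vectors $g_k$, $d_k$, $d_{k-1}$ lie in one plane. Let $a$ and $b$ be the polar angles of $d_k$ and $d_{k-1}$ in this plane, measured from $g_k$. Then

$$\sin\theta_k=|\sin a\cos b-\cos a\sin b|\le|\cos a|+|\cos b|.$$

Here $\|g_k\|\,|\cos a|=\|d_k\|$ by (2.2), and $\|g_k\|\,|\cos b|=|g_k^Td_{k-1}|/\|d_{k-1}\|$. This proves (2.4). □

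## 3. Global Convergence

Our assumption on the function is that of [1].

**Assumption 3.1** *The function $f$ is bounded below. It is continuously differentiable in a neighborhood $\mathcal N$ of $\mathcal L=\{x:f(x)\le f(x_1)\}$, and for some $L>0$,*

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\quad\text{for all }x,y\in\mathcal N. \tag{3.1}$$

Write $f_k=f(x_k)$ and $\varphi_k(\alpha)=f(x_k+\alpha d_k)$. We consider three line searches:

**(i)** the exact line search: $g_{k+1}^Td_k=0$ and $f_{k+1}\le\varphi_k(\bar\alpha_k)$, where $\bar\alpha_k$ is the first positive stationary point of $\varphi_k$;

**(ii)** the strong Wolfe conditions (1.6) and (1.8);

**(iii)** the Wolfe conditions (1.6)-(1.7), with $\alpha_k\le M$ for a constant $M$.

Case (i) needs a comment. In [1, Theorem 3.6] it is written as the orthogonality relation alone, but the proof there uses a corollary that assumes the Wolfe conditions. With those conditions the case is contained in (ii). Our (i) covers in addition the usual exact searches, which return the first stationary point or a global minimizer on the ray. Orthogonality alone is not enough; see Example 4.2.

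**Lemma 3.2** *Let Assumption 3.1 hold, and let Algorithm 2.1 use (i), (ii) or (iii). Then*

$$\sum_{k\ge1}\|d_k\|^2<\infty, \tag{3.2}$$

*and, with $c=0$, $\sigma$ or $1+LM$ respectively,*

$$|g_{k+1}^Td_k|\le c\|d_k\|^2\quad\text{for all }k. \tag{3.3}$$

**Proof** Each search decreases $f$, so the iterates stay in $\mathcal L$ and

$$\|g_{k+1}-g_k\|\le L\alpha_k\|d_k\|. \tag{3.4}$$

Now (3.3) is trivial for (i). It follows from (1.8) and (2.2) for (ii), and from (3.4) and (2.2) for (iii).

For (ii) and (iii), relations (1.7), (2.2) and (3.4) give

$$(1-\sigma)\|d_k\|^2\le(g_{k+1}-g_k)^Td_k\le L\alpha_k\|d_k\|^2.$$

So $f_k-f_{k+1}\ge\delta(1-\sigma)\|d_k\|^2/L$ by (1.6).

For (i), $\varphi_k$ decreases on $[0,\bar\alpha_k]$, and there $\varphi_k'(\alpha)\le-(1-L\alpha)\|d_k\|^2$ by (3.1) and (2.2). Hence $\bar\alpha_k\ge1/L$ and $f_k-f_{k+1}\ge\varphi_k(0)-\varphi_k(1/L)\ge\|d_k\|^2/(2L)$.

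In every case (3.2) follows by summation, since $f$ is bounded below. □

In the setting of Lemma 3.2, suppose that (1.9) fails. Then for some $\gamma>0$,

$$\|g_k\|\ge\gamma\quad\text{for all }k. \tag{3.5}$$

Since $d_k\to0$, there are only finitely many restarts. So (2.4) and (3.3) give

$$\gamma\sin\theta_k\le\|d_k\|+c\|d_{k-1}\|\quad\text{for all large }k. \tag{3.6}$$

This settles the FRSR method at once.

**Theorem 3.3** *Let Assumption 3.1 hold. If the FRSR method uses (i), (ii) or (iii), then (1.9) holds.*

**Proof** Otherwise $\sum\sin^2\theta_k<\infty$ by (3.6) and (3.2). Choose $m$ beyond the last restart with $\sum_{j>m}\sin^2\theta_j\le1/2$. By (2.3) with $\beta_j=1$, for all $k>m$,

$$\frac{\|d_k\|^2}{\|d_m\|^2}=\prod_{j=m+1}^k(1-\sin^2\theta_j)\ge1-\sum_{j=m+1}^k\sin^2\theta_j\ge\frac12 .$$

This contradicts $d_k\to0$. □

We turn to the PRPSR method, again in the setting of Lemma 3.2. If iteration $k$ is not a restart, then (1.5), the Cauchy-Schwarz inequality and (3.4) give

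$$\beta_k\|d_{k-1}\|\ge\frac{\|g_k\|\,\|d_{k-1}\|}{\|g_k-g_{k-1}\|}\ge\frac{\|g_k\|}{L\alpha_{k-1}}.$$

Hence $\|g_k\|\cos\theta_k\le L\alpha_{k-1}\|d_k\|$ by (2.3). Add this to (2.4), and use (3.3) and $\cos\theta_k+\sin\theta_k\ge1$. The result is

$$\|g_k\|\le(1+L\alpha_{k-1})\|d_k\|+c\|d_{k-1}\|. \tag{3.7}$$

This is trivially true at a restart, so it holds for every $k\ge2$.

**Theorem 3.4** *Let Assumption 3.1 hold. If the PRPSR method uses (iii), then $\sum_{k\ge1}\|g_k\|^2<\infty$. In particular, $g_k\to0$.*

**Proof** By (3.7), $\|g_k\|\le(1+LM)(\|d_k\|+\|d_{k-1}\|)$. Now apply (3.2). □

If $f$ is uniformly convex with modulus $\mu>0$, then (1.6) and (2.2) force $\alpha_k\le2(1-\delta)/\mu$. Theorems 3.3 and 3.4 then apply under the Wolfe conditions alone, as in [1, Corollaries 3.7 and 3.9].

**Theorem 3.5** *Let Assumption 3.1 hold, and let the PRPSR method use (ii). If $\mathcal L$ is bounded, or more generally if $\liminf_{k\to\infty}\|x_k\|/k=0$, then (1.9) holds.*

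**Proof** Suppose that (3.5) holds. Put $s_k=x_{k+1}-x_k$ and $\kappa=\gamma/(2L)$. Since $d_k\to0$, (3.7) shows that $\alpha_k\|d_{k+1}\|\ge\kappa$ for all large $k$, that is,

$$\|s_k\|\ge\kappa\,\frac{\|d_k\|}{\|d_{k+1}\|}. \tag{3.8}$$

By (1.6), (2.2), (3.8) and the inequality $a^2/b\ge2a-b$ for $b>0$, we have for all large $k$

$$\frac{f_k-f_{k+1}}{\delta\kappa}\ge\frac{\|s_k\|\,\|d_k\|}{\kappa}\ge\frac{\|d_k\|^2}{\|d_{k+1}\|}\ge\|d_k\|+\bigl(\|d_k\|-\|d_{k+1}\|\bigr). \tag{3.9}$$

The left side and the last bracket both telescope. As $f$ is bounded below and $d_k\to0$, we conclude that

$$\sum_{k\ge1}\|d_k\|<\infty. \tag{3.10}$$

Since $\theta\le\frac\pi2\sin\theta$ on $[0,\pi/2]$, relations (3.6) and (3.10) imply $\sum\theta_k<\infty$.

Choose $m$ such that $\sum_{k>m}\theta_k\le\pi/3$ and (3.8) holds for all $k\ge m$. By the triangle inequality for angles, every $s_k$ with $k\ge m$ makes an angle of at most $\pi/3$ with $d_m$. Projecting onto $d_m$, and then using (3.8) and the arithmetic-geometric mean inequality, we get

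$$\|x_{m+N}-x_m\|\ge\frac12\sum_{k=m}^{m+N-1}\|s_k\|\ge\frac{\kappa N}{2}\left(\frac{\|d_m\|}{\|d_{m+N}\|}\right)^{1/N}. \tag{3.11}$$

For all large $N$ we have $\|d_{m+N}\|\le\|d_m\|$, so the right side is at least $\kappa N/2$. Thus $\liminf\|x_k\|/k\ge\kappa/2>0$, contrary to the hypothesis. □

Theorems 3.3, 3.4 and 3.5 contain Theorems 3.6, 3.8 and 3.10 of [1], respectively.

## 4. Two counter-examples

It is shown in [1, Section 4] that the bound on the stepsizes in (iii) cannot be dropped. Here we examine the growth condition in Theorem 3.5 and the decrease condition in (i).

The trajectory in Example 4.1 is, up to scaling, the one that Diao [2] constructed for the BFGS and Hestenes-Stiefel methods. We check that the PRPSR method can follow it. Our interpolation is simpler than Diao's because the steps need not be first local minimizers.

Both examples lie in $\mathbb R^2$. Let $\{\theta_k\}$ be a positive decreasing sequence with $\theta_1=\pi/2$ and $\theta_2=\pi/4$. Put $e(\phi)=(\cos\phi,\sin\phi)^T$, $\phi_0=\pi/2$ and $x_1=0$. For $k\ge1$ define

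$$\phi_k=\phi_{k-1}+(-1)^k\theta_k,\qquad x_{k+1}=x_k+3e(\phi_k), \tag{4.1}$$

$$d_k=\sin\theta_k\,e(\phi_k),\qquad g_k=-e\bigl(\phi_{k-1}+(-1)^k\pi/2\bigr). \tag{4.2}$$

Then $d_1=-g_1$, $\|g_k\|=1$ and $\alpha_k=3/\sin\theta_k$. Also (2.2) holds, and

$$g_{k+1}^Td_k=0,\qquad g_{k+1}^Tg_k=-\cos\theta_k. \tag{4.3}$$

Suppose that

$$\beta_k\|d_{k-1}\|=\tan\theta_k\quad\text{for all }k\ge2. \tag{4.4}$$

Then the distinct points $-g_k$ and $\beta_kd_{k-1}$ both lie on the line $\{z:z^Td_k=\|d_k\|^2\}$, whose shortest vector is $d_k$. So $d_k$ is the direction (1.3). By (4.3), neither restart test of [1] is triggered.

Since $\phi_k\in[0,\pi/4]$ for $k\ge1$, the first coordinate of $x_k$ grows by more than $2$ at each step. Let $\psi$ be a $C^\infty$ function that equals $1$ near the origin and is supported in the unit disc. For a bounded sequence $\{f_k\}$, set

$$f(x)=\sum_{k\ge1}\psi(x-x_k)\bigl[f_k+g_k^T(x-x_k)\bigr]. \tag{4.5}$$

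The terms have disjoint supports. Hence $f$ is smooth and bounded with a bounded Hessian, so it satisfies Assumption 3.1. Moreover $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.

**Example 4.1** Take $\theta_k=\pi/2^k$ and $f_k=3\sum_{j\ge k}\sin\theta_j$. For the PRPSR method, (1.5) and (4.3) give

$$\beta_k\|d_{k-1}\|=\frac{\sin\theta_{k-1}}{1+\cos\theta_{k-1}}=\tan\theta_k,$$

which is (4.4). We have $f_k-f_{k+1}=-\alpha_kg_k^Td_k$ and $g_{k+1}^Td_k=0$, so the strong Wolfe conditions hold for all $0<\delta<\sigma<1$. Yet $\|g_k\|=1$ and $\|x_k\|\le3k$. Thus the hypothesis of Theorem 3.5 cannot be weakened to $\|x_k\|=O(k)$.

**Example 4.2** Take $\sin\theta_k=k^{-1/2}$ and $f_k=1/k$. Then $\tan\theta_k=(k-1)^{-1/2}=\|d_{k-1}\|$, which is (4.4) for the FRSR method. Every step satisfies $g_{k+1}^Td_k=0$ and decreases $f$, but $\|g_k\|=1$. Thus case (i) of Theorem 3.3 needs more than orthogonality and a simple decrease of $f$.
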